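\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{lemma}
\declaretheorem[style=remark]{remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cond}{\,\vert\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Generic Collapse of Equilibria\\ in Symmetric Learning of VAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric equilibrium learning trains a variational autoencoder (VAE) by seeking a Nash equilibrium between decoder and encoder. Its unsupervised form is the wake-sleep algorithm. We show that the equilibria one hopes to find generically do not exist. We consider Gaussian VAEs with unrestricted networks and an encoder with isotropic or full covariance. For a generic data distribution, \emph{every} equilibrium uses at most one latent dimension, however many are available. Genericity refers to the Wasserstein topology on bounded data of arbitrary dimension. The cause is that latent rotations remove unknowns from the equilibrium equations without making any equation redundant. The obstruction does not depend on the learning algorithm and extends to approximate equilibria. We also exhibit an open set of planar data sets on which all equilibria are unstable and wake-sleep has an attractor on which the code rotates forever.
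\end{abstract}

\section{INTRODUCTION}
A variational autoencoder \citep{kingma,rezende} couples a decoder $p(x\cond z)$ with an encoder $q(z\cond x)$. Both are usually fitted to a single objective, the evidence lower bound (ELBO). \citet{flach} proposed to let them play a game instead. For a data distribution $\pi(x)$ and a latent prior $\gamma(z)$, the decoder and the encoder have the utilities
\begin{equation}\label{eq:game}
 L_p=\E_{\pi(x)}\E_{q(z\cond x)}\log p(x\cond z),\qquad
 L_q=\E_{\gamma(z)}\E_{p(x\cond z)}\log q(z\cond x),
\end{equation}
and the learned model is by definition a Nash equilibrium. Neither player needs to differentiate through a sample. Gradient play in this game is the wake-sleep algorithm of \citet{hinton}.

This formulation presupposes that the game has an equilibrium worth finding. The available theory concerns linear models and a log-linear relaxation, and leaves the question open for non-linear networks (see Section~\ref{sec:related}). It has long been known that wake-sleep has no common objective and hence no general convergence guarantee. That, however, is a concern about one algorithm, which other step sizes or a better equilibrium solver might remove.

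In this work, we show that the solution concept itself fails. We study Gaussian VAEs in which the networks may be arbitrary functions and the encoder family is invariant under rotations of the latent space. For generic data, the encoder means of every Nash equilibrium lie on a single line. This holds for every latent dimension and every noise level, and it covers unstable equilibria as well as stable ones. No algorithm can then converge to an equilibrium with two informative latent means, because there is none.

The next two sections set up the game and present this result. We then turn to approximate equilibria and to what wake-sleep does in place of converging, and close with a comparison to earlier work. All proofs are in the appendices.

\section{PROBLEM FORMULATION}
Let $z\in\R^m$ with $m\geq2$, and let $\gamma$ be the standard normal density. The decoder is $p(x\cond z)=\mathcal N(f(z),\sigma^2I)$ on $\R^n$, with fixed $\sigma>0$ and an arbitrary measurable $f$. The encoder is $q(z\cond x)=\mathcal N(g(x),\Sigma(x))$, with arbitrary continuous parameters, in one of three families:
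\par\noindent\emph{Fixed variance:} $\Sigma(x)=\tau^2I$ for a given $\tau>0$.
\par\noindent\emph{Isotropic:} $\Sigma(x)$ is a learned positive multiple of $I$.
\par\noindent\emph{Full covariance:} $\Sigma(x)$ is a learned positive definite matrix.

It is convenient to write these as exponential families. For a symmetric matrix $A$ put $h_A(z)=z^TAz-\tr A$. Let $\F$ be the space of linear functions of $z$, enlarged in the second case by $h_I$ and in the third case by all $h_A$. Then
\begin{equation}
 q(z\cond x)=\gamma_\tau(z)\exp\bigl[\eta_x(z)-\Phi(\eta_x)\bigr],\qquad \eta_x\in\F^\circ .
\end{equation}
Here $\gamma_\tau$ is the density of $\mathcal N(0,\tau^2I)$, with $\tau=1$ in the last two cases, and $\F^\circ\subset\F$ is the open set on which the normaliser $\Phi$ is finite. In each case $\eta_x$ is a rational function of the moments $\E_{q(\cdot\cond x)}\psi$, $\psi\in\F$.

\paragraph{Equilibria}
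The best response of the decoder is a conditional mean, and that of the encoder is moment matching. The Nash equilibria of \eqref{eq:game} are therefore the solutions of
\begin{subequations}\label{eq:equil}
\begin{align}
 &f(z)=\int x\,w(x,z)\,\pi(dx),\qquad
 w(x,z)=\frac{q(z\cond x)}{q(z)},\qquad q(z)=\int q(z\cond x)\,\pi(dx),\label{eq:wake}\\
 &p(z\cond x)\propto\gamma(z)\exp\Bigl[\sigma^{-2}\bigl(\ip{x}{f(z)}-\tfrac12|f(z)|^2\bigr)\Bigr],\label{eq:post}\\
 &\E_{q(\cdot\cond x)}\psi=\E_{p(\cdot\cond x)}\psi\qquad\text{for all $\psi\in\F$ and all $x$.}\label{eq:sleep}
\end{align}
\end{subequations}
They are the fixed points of the map $T$ that applies the two best responses in turn to an encoder. This map is wake-sleep with each phase run to completion.

Let $s_1\geq\dots\geq s_m$ be the eigenvalues of $\Cov_\pi(g(x))$. The number of non-zero eigenvalues is the number of \emph{active latent dimensions}. There is always an equilibrium with none, in which $f$ is constant and $g=0$.

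\paragraph{Data Distributions}
We consider bounded data, scaled to lie in the unit ball. Appending zero coordinates to the data does not affect \eqref{eq:equil}, so we can treat all data dimensions at once by embedding each $\R^n$ in $\ell^2$. Let $B$ be the closed unit ball of $\ell^2$, and let $\D$ be the space of probability distributions on $B$ with the Wasserstein distance $W_1$. This is the completion of the set of all finite data sets of all finite dimensions.

For $\pi\in\D$, an \emph{equilibrium} is a continuous map $x\mapsto\eta_x$ from $B$ into a compact subset of $\F^\circ$ that solves \eqref{eq:equil}. If $\pi$ is supported in some $\R^n$, these are exactly the Nash equilibria of \eqref{eq:game}.

\section{EQUILIBRIA FOR GENERIC DATA}
Our main result is the following.

\begin{restatable}{theorem}{MainThm}\label{thm:main}
Fix $m\geq2$, $\sigma>0$ and one of the three encoder families. For every $\delta>0$, the set
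\[
 O_\delta=\{\pi\in\D:\ \text{every equilibrium for $\pi$ has } s_2<\delta\}
\]
is open and dense in $\D$. Consequently, for all $\pi$ in a dense $G_\delta$ subset of $\D$, every equilibrium has at most one active latent dimension.
\end{restatable}

Appendix~\ref{app:main} contains the proof. An equilibrium with two active dimensions is never isolated, because it can be rotated. We show that for generic data it would nevertheless have to be isolated. By Sard's theorem, this reduces to showing that moving the data points can push the equilibrium equations in every direction that the encoder cannot. The difficulty is that this must be verified at all equilibria, none of which is known explicitly.

\paragraph{Mechanism}
A parameter count, which is not part of the proof, explains why ELBO learning is unaffected. For fixed variance, Gaussian integration by parts gives $Tg=M_g\,g$, where $M_g$ acts on each coordinate function of $g$ by
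\begin{equation}\label{eq:M}
 (M_g e)(x)=\frac1{\sigma^2\tau^2}\iint p(z\cond x)\,w(x',z)\,\ip{x-f(z)}{x'-f(z)}\,e(x')\,\pi(dx')\,dz .
\end{equation}
This operator does not change when $g$ is rotated. An equilibrium whose coordinates span a $k$-dimensional function space requires $M_g$ to be the identity on that space, which amounts to $k^2$ equations. Once the space is chosen, only $k(k+1)/2$ parameters of $g$ remain modulo rotations. The two numbers agree only for $k\leq1$.

The stationary points of the ELBO satisfy the same equation with $q(z\cond x)$ in place of $p(z\cond x)$ in \eqref{eq:M}. This one change makes the operator symmetric in $L^2(\pi)$, so the surplus equations hold automatically. They also hold automatically in the game when the encoder is the exact posterior, as in probabilistic PCA with Gaussian data. Theorem~\ref{thm:main} shows that no such identity survives for generic data.

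\paragraph{Finite Data Sets}
Since $O_\delta$ is open and dense, every data set is arbitrarily close to a finite, finite-dimensional data set in $O_\delta$, and all sufficiently small changes keep the latter in $O_\delta$. Moreover, take $\pi\in\bigcap_\delta O_\delta$, draw $N$ samples and keep their first $n$ coordinates. The empirical distribution converges almost surely to $\pi$ as $N,n\to\infty$. Hence the largest $s_2$ among all its equilibria tends to zero.

\paragraph{Scope}
The perturbations used for density add data coordinates of arbitrarily small amplitude. We do not prove density within a fixed $\R^n$, although Theorem~\ref{thm:rot} gives an open set already in the plane. Diagonal covariances and discrete latent variables have no continuous rotation symmetry and are not covered. If $\sigma$ and $\tau$ may be tuned to the data in an arbitrary way, the same proof bounds the number of active dimensions by two (Remark~\ref{rem:tune}).

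\section{CONSEQUENCES FOR LEARNING}
\paragraph{Approximate Equilibria}
Training reaches best responses only approximately. Call the \emph{regret} of a player the utility it would gain by switching to its unrestricted best response.

\begin{restatable}{proposition}{ApproxProp}\label{prop:approx}
Let $\pi\in O_\delta$ be supported in $\R^n$. Let $\mathcal Q$ be a class of encoders that, on the unit ball, have a common Lipschitz constant and take values in a common compact subset of $\F^\circ$. There is $c>0$ such that, for every decoder and every encoder in $\mathcal Q$ with $s_2\geq\delta$, one of the players has regret at least $c$.
\end{restatable}

The short proof is in Appendix~\ref{app:main}. The constant does not depend on the architecture or on the optimiser. Finite networks in this class may come to rest at a code with $s_2\geq\delta$, but only by staying a fixed amount short of a best response.

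\paragraph{Rotating Codes}
Theorem~\ref{thm:main} leaves wake-sleep two options: it collapses, or it does not converge. Suppose that $\pi\in O_\delta$ and that the iterates of $T$ converge, modulo orthogonal maps of $\R^m$, to an encoder with $s_2\geq\delta$. By continuity, $T$ sends this encoder to an orthogonal image of itself, and by the theorem the image is a different encoder. The shape of the code settles while the code keeps moving. This does occur, and robustly so.

\begin{restatable}{theorem}{RotThm}\label{thm:rot}
Let $m=n=2$ and let the encoder have fixed variance. There are $N$, $\sigma$, $\tau$ and a non-empty open set of data sets in $(\R^2)^N$ with the following properties.
\begin{itemize}
\item[(a)] Every equilibrium has at most one active dimension and is a linearly unstable fixed point of $T$.
\item[(b)] There are an encoder $g_*$ with two active dimensions and a rotation $R\neq I$ such that $Tg_*=Rg_*$. The circle of rotated copies of $g_*$ is an exponentially stable attractor of $T$.
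\end{itemize}
\end{restatable}

Appendix~\ref{app:rot} gives the proof and computes the angle of $R$ for pinwheel-shaped data with threefold symmetry. With $x$ read as a complex number, its leading term is proportional to $\im\bigl(\overline{\E x^3}\;\E[x^3|x|^2]\bigr)$, which measures the handedness of the data. The generative distribution $p(x)$ is constant along the attractor. Likelihoods and sample quality therefore cannot detect the motion, whereas the codes handed to a downstream task keep changing.

\section{RELATED WORK}\label{sec:related}
\paragraph{Wake-Sleep}
\citet{neal} applied wake-sleep to factor analysis, and \citet{ikeda} analysed its convergence there through its relation to EM; see also \citet{varady}. In that setting the encoder can represent the exact posterior, which is the situation in which our obstruction disappears. We are not aware of an earlier result that rules out informative fixed points for generic data.

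\paragraph{Symmetric Learning}
The game \eqref{eq:game} is due to \citet{flach}. They state a uniqueness and stability theorem for a log-linear relaxation and offer it as indirect support for non-linear models. Our results show that this picture does not carry over to unrestricted Gaussian conditionals. (The uniqueness statement itself needs a further hypothesis: with uniform marginals and equal sufficient statistics, every pair of equal parameters is an equilibrium.) The approach has been extended to distributed learning \citep{schles25} and to longer Markov chains that promote consistency \citep{schles26}. We do not analyse these extensions.

\paragraph{Posterior Collapse}
Under ELBO learning, latent dimensions switch off when the data variance they could explain is small relative to the decoder noise \citep{lucas,li}. The collapse in Theorem~\ref{thm:main} has no such threshold and holds for arbitrarily small $\sigma$. The role of the encoder covariance in keeping or breaking the rotation symmetry was emphasised by \citet{rolinek}.

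\paragraph{Symmetry and Drift}
The principle that relative equilibria of equivariant dynamics generically drift along the group goes back to \citet{field} and \citet{krupa}. It also underlies the chiral phases of non-reciprocal systems \citep{fruchart}. In the classical results the perturbation ranges over all equivariant vector fields. Here the learning rule is fixed and only the data vary, and the ELBO shows that this need not suffice. Representational drift in autoencoders has been explained by gradient noise \citep{pashakhanloo}. The rotation in Theorem~\ref{thm:rot} is deterministic.

\section{CONCLUSION}
For Gaussian VAEs with unrestricted networks and an isotropic or full-covariance encoder, the symmetric game generically has no equilibrium with two active latent dimensions. Better equilibrium solvers cannot change this. One can instead break the symmetry, change the utilities, or accept equilibria up to rotation as the learning target. It remains open whether the genericity statement holds within each fixed data dimension.

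\begin{thebibliography}{99}\small
\bibitem[Andr\'eief(1886)]{andreief} C.~Andr\'eief. Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions. \emph{M\'em. Soc. Sci. Phys. Nat. Bordeaux}, 2:1--14, 1886.
\bibitem[Borel(1897)]{borel} \'E.~Borel. Sur les z\'eros des fonctions enti\`eres. \emph{Acta Math.}, 20:357--396, 1897.
\bibitem[Field(1980)]{field} M.~Field. Equivariant dynamical systems. \emph{Trans. Amer. Math. Soc.}, 259:185--205, 1980.
\bibitem[Flach et~al.(2024)]{flach} B.~Flach, D.~Schlesinger, and A.~Shekhovtsov. Symmetric equilibrium learning of VAEs. In \emph{AISTATS}, 2024. arXiv:2307.09883.
\bibitem[Fruchart et~al.(2021)]{fruchart} M.~Fruchart, R.~Hanai, P.~Littlewood, and V.~Vitelli. Non-reciprocal phase transitions. \emph{Nature}, 592:363--369, 2021.
\bibitem[Hinton et~al.(1995)]{hinton} G.~Hinton, P.~Dayan, B.~Frey, and R.~Neal. The ``wake-sleep'' algorithm for unsupervised neural networks. \emph{Science}, 268:1158--1161, 1995.
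\bibitem[Ikeda et~al.(1998)]{ikeda} S.~Ikeda, S.~Amari, and H.~Nakahara. Convergence of the wake-sleep algorithm. In \emph{NIPS}, 1998.
\bibitem[Jensen(1988)]{jensen} S.~T. Jensen. Covariance hypotheses which are linear in both the covariance and the inverse covariance. \emph{Ann. Statist.}, 16:302--322, 1988.
\bibitem[Jordan et~al.(1934)]{jordan} P.~Jordan, J.~von Neumann, and E.~Wigner. On an algebraic generalization of the quantum mechanical formalism. \emph{Ann. of Math.}, 35:29--64, 1934.
\bibitem[Kingma and Welling(2014)]{kingma} D.~Kingma and M.~Welling. Auto-encoding variational Bayes. In \emph{ICLR}, 2014.
\bibitem[Krupa(1990)]{krupa} M.~Krupa. Bifurcations of relative equilibria. \emph{SIAM J. Math. Anal.}, 21:1453--1486, 1990.
\bibitem[Li(2026)]{li} Z.~Li. Residual spectral instabilities in representation learning. arXiv:2610.11257, 2026.
\bibitem[Lucas et~al.(2019)]{lucas} J.~Lucas, G.~Tucker, R.~Grosse, and M.~Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. In \emph{NeurIPS}, 2019.
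\bibitem[Neal and Dayan(1997)]{neal} R.~Neal and P.~Dayan. Factor analysis using delta-rule wake-sleep learning. \emph{Neural Computation}, 9:1781--1803, 1997.
\bibitem[Pashakhanloo and Koulakov(2023)]{pashakhanloo} F.~Pashakhanloo and A.~Koulakov. Stochastic gradient descent-induced drift of representation in a two-layer neural network. In \emph{ICML}, 2023.
\bibitem[Rezende et~al.(2014)]{rezende} D.~Rezende, S.~Mohamed, and D.~Wierstra. Stochastic backpropagation and approximate inference in deep generative models. In \emph{ICML}, 2014.
\bibitem[Rol\'inek et~al.(2019)]{rolinek} M.~Rol\'inek, D.~Zietlow, and G.~Martius. Variational autoencoders pursue PCA directions (by accident). In \emph{CVPR}, 2019.
\bibitem[Schlesinger and Flach(2025)]{schles25} D.~Schlesinger and B.~Flach. Game-theoretic distributed learning of generative models for heterogeneous data collections. arXiv:2511.01740, 2025.
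\bibitem[Schlesinger et~al.(2026)]{schles26} D.~Schlesinger, B.~Flach, and A.~Shekhovtsov. Deep multivariate models with parametric conditionals. arXiv:2602.01953, 2026.
\bibitem[Smale(1965)]{smale} S.~Smale. An infinite dimensional version of Sard's theorem. \emph{Amer. J. Math.}, 87:861--866, 1965.
\bibitem[V\'arady et~al.(2020)]{varady} C.~V\'arady, R.~Volpi, L.~Malag\`o, and N.~Ay. Natural reweighted wake-sleep. arXiv:2008.06687, 2020.
\end{thebibliography}

\appendix
\section{PROOFS}\label{app:main}
This appendix proves Theorem~\ref{thm:main} and Proposition~\ref{prop:approx}. We first establish compactness and single out a dense class of data distributions. We then describe all equilibria for this class and show that the equilibrium equations are transversal at each of them.

\subsection{Compactness and Rich Data}
\begin{lemma}\label{lem:compact}
All equilibria for all $\pi\in\D$ have a common Lipschitz constant and take values in a common compact subset of $\F^\circ$. If $\pi_j\to\pi$ and $\eta^j$ is an equilibrium for $\pi_j$, then a subsequence converges, uniformly on compact sets, to an equilibrium for $\pi$. The eigenvalues $s_i$ converge along it.
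\end{lemma}
\begin{proof}
Since $|f|\leq1$, the ratio $p(z\cond x)/\gamma(z)$ lies between $e^{-3/\sigma^2}$ and $e^{3/\sigma^2}$ and is uniformly Lipschitz in $x\in B$. The moments of densities with these bounds form a compact convex set, on which the natural parameter is a smooth function of the moments. This gives the first claim.

The Arzel\`a--Ascoli theorem provides a convergent subsequence. For fixed $z$, the integrands in \eqref{eq:wake} that define $q(z)$ and $q(z)f(z)$ are uniformly bounded and uniformly Lipschitz in $x$. Hence the decoders converge pointwise, and \eqref{eq:sleep} passes to the limit by dominated convergence. The integrals defining $\Cov_\pi(g)$ converge for the same reason.
\end{proof}

Call $\pi$ \emph{rich} if its support is a set
\[
 K=\bigl\{x:\ x_1^2+\dots+x_{n_0}^2\leq r_0^2,\ \ |x_j|\leq\epsilon2^{-j}\text{ for }j>n_0\bigr\},\qquad r_0,\epsilon>0,
\]
contained in the interior of $B$, and if
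\begin{equation}\label{eq:rich}
 \varphi\in C(K),\quad\int\varphi(x)\,x\,\pi(dx)=0\quad\Longrightarrow\quad\varphi=0 .
\end{equation}
The set $K$ is compact. Its sections $K_n=K\cap\R^n$, $n\geq n_0$, are convex bodies with dense union.

\begin{lemma}\label{lem:rich}
Rich distributions are dense in $\D$.
\end{lemma}
\begin{proof}
It suffices to approximate a distribution on a ball of radius $r_0<1$ in $\R^{n_0}$. Draw the first $n_0$ coordinates from it with probability $1-\epsilon$, and uniformly from that ball otherwise. For $j>n_0$ choose a monomial $k_j$ in $x_1,\dots,x_{j-1}$, such that every monomial, including $1$, is chosen infinitely often. Put $x_j=\epsilon2^{-j}y_j$. Here, using independent randomness, $y_j=k_j(x)$ with probability $1-2^{-j}$, and $y_j$ is uniform on $[-1,1]$ otherwise.

The resulting distribution has support $K$ and is $O(\epsilon)$-close to the given one. If $\varphi$ satisfies the premise of \eqref{eq:rich}, then $\E[\varphi y_j]=0$, so $|\E[\varphi k_j]|\leq2^{1-j}\sup|\varphi|$. Thus $\varphi$ is orthogonal to all monomials, and it vanishes by the Stone--Weierstrass theorem.
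\end{proof}

\subsection{Equilibria for Rich Data}
We use the theorem of \citet{borel} in the following form: if $u_1,\dots,u_r$ are entire functions with non-constant pairwise differences, then $e^{u_1},\dots,e^{u_r}$ are linearly independent over $\C$. We need its standard extension to meromorphic exponents.

\begin{lemma}\label{lem:borel}
The same conclusion holds if the $u_l$ are meromorphic on $\C$.
\end{lemma}
\begin{proof}
Take a linear relation with non-zero coefficients, and group together exponents whose difference is entire. The relation becomes $\sum_a b_ae^{v_a}=0$, where each $v_a-v_{a'}$, $a\ne a'$, has a pole. The $b_a$ are entire and, by Borel's theorem, not identically zero.

Among all relations of this form with non-zero meromorphic $b_a$, take a shortest one. It has at least two terms. Divide by the first term, so that $b_1=1$ and $v_1=0$, and differentiate. The result is a shorter relation, so all its coefficients vanish. Hence $b_2e^{v_2}$ is constant and $e^{v_2}$ is meromorphic. This is impossible at a pole of $v_2$.
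\end{proof}

For the next three lemmas, let $\pi$ be rich, let $\eta$ be an equilibrium with decoder $f$, and put
\[
 E=\operatorname{span}\{\eta_x-\eta_0:\ x\in K\}\subset\F .
\]

\begin{lemma}\label{lem:indep}
We have $f(z)=f(z')$ if and only if $e(z)=e(z')$ for all $e\in E$. Moreover, the set $f(\R^m)\subset\ell^2$ is linearly independent.
\end{lemma}
\begin{proof}
The weights $w(x,z)$, $x\in K$, depend on $z$ only through the functions in $E$, and hence so does $f$. It remains to show that $f(z_1),\dots,f(z_r)$ are linearly independent whenever $E$ separates the points $z_l$.

Suppose that $\sum_lc_lf(z_l)=0$. By \eqref{eq:rich}, $\sum_lc_lw(x,z_l)=0$ on $K$, that is,
\begin{equation}\label{eq:exprel}
 \sum_l c_l\,\frac{\gamma_\tau(z_l)}{q(z_l)}\,e^{\eta_x(z_l)}=0\qquad\text{for all }x\in K .
\end{equation}
For $l\neq l'$, the function $x\mapsto(\eta_x-\eta_0)(z_l)-(\eta_x-\eta_0)(z_{l'})$ is not identically zero on $K_n$ when $n$ is large. It is real analytic by \eqref{eq:post} and \eqref{eq:sleep}. So there is an $x\in K_n$ at which all these functions are non-zero.

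The functions $u_l(t)=\eta_{tx}(z_l)$, $t\in[0,1]$, then have non-constant differences. Since $f$ is bounded, the moments of $p(\cdot\cond tx)$ are quotients of entire functions of $t$. The $u_l$ are rational in these moments, so they extend meromorphically to $\C$. Relation \eqref{eq:exprel} continues analytically, and Lemma~\ref{lem:borel} gives $c_l=0$.
\end{proof}

We identify a subspace $V\subset\R^m$ with the corresponding linear functions, and write $\Sym(V)$ for the symmetric matrices with range in $V$. A subspace of $\F$ is \emph{admissible} if it is zero or has the form $V\oplus\{h_A:A\in J\}$, where
\begin{itemize}
\item[--] $J=0$ for the fixed variance family;
\item[--] $J=\R I$ for the isotropic family;
\item[--] $J=\Sym(V)\oplus J'$, with a subspace $J'\subset\Sym(V^\perp)$ closed under squaring, for full covariance.
\end{itemize}
An admissible space is invariant under $SO(V)$, and the Gaussians it parametrises have their means in $V$.

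Up to orthogonal conjugation, only finitely many spaces of real symmetric matrices of a given size are closed under squaring. This is contained in the classification of formally real Jordan algebras and of their symmetric representations \citep{jordan,jensen}. Hence \emph{the admissible spaces form finitely many $O(m)$-orbits}.

\begin{lemma}\label{lem:struct}
The space $E$ is admissible and contains $\eta_x$ for all $x\in B$. For all large $n$, the map $x\mapsto\eta_x$ has rank $\dim E$ on a dense open subset of $K_n$.
\end{lemma}
\begin{proof}
Let $P$ denote conditional expectation given $f(z)$, for $z\sim\gamma$. By Lemma~\ref{lem:indep}, $P$ fixes $E$. Since $p(z\cond x)/\gamma(z)$ is a function of $f(z)$,
\begin{equation}\label{eq:P}
 \E_{p(\cdot\cond x)}\psi=\E_{p(\cdot\cond x)}P\psi\qquad\text{for }\psi\in\F .
\end{equation}

\emph{Rank.} Choose $\psi_1,\dots,\psi_r\in\F$ such that the functions $P\psi_i=\bar\psi_i\circ f$ form a basis of $P\F\supset E$, and put $\bar\psi_0=1$. Let $\nu$ be the image of the measure $\gamma e^{-|f|^2/2\sigma^2}dz$ under $f$. For finitely supported vectors $v_1,\dots,v_r$ put $\xi_0=1$ and $\xi_j(y)=\ip{v_j}{y}$. By \eqref{eq:P}, the Jacobian determinant $\det[\partial_{v_j}\E_{p(\cdot\cond x)}\psi_i]_{i,j=1}^r$ is a positive multiple of
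\[
 \Delta(x)=\det\Bigl[\int\bar\psi_i(y)\,\xi_j(y)\,e^{\ip{x}{y}/\sigma^2}\nu(dy)\Bigr]_{i,j=0}^r .
\]
The integral form of the Cauchy--Binet formula \citep{andreief} gives
\begin{equation}\label{eq:andreief}
 \Delta(x)=\frac1{(r+1)!}\int G\;e^{\ip{x}{y_0+\dots+y_r}/\sigma^2}\,d\nu^{\otimes(r+1)},
 \qquad G=\det[\bar\psi_i(y_l)]\,\det[\xi_j(y_l)] .
\end{equation}

The functions $P\psi_i$ have mean zero under $\gamma$, so $\bar\psi_0,\dots,\bar\psi_r$ are linearly independent in $L^2(\nu)$. The first factor of $G$ is therefore non-zero on a set of positive measure in $f(\R^m)^{r+1}$. On this set the $y_l$ are distinct, hence linearly independent, and some rational choice of the $v_j$ makes the second factor non-zero. There are countably many such choices. Fix one for which $G\neq0$ on a set of positive measure.

The function $G$ is symmetric in $y_0,\dots,y_r$. So there is a compact, permutation invariant set $S\subset f(\R^m)^{r+1}$ of positive measure on which $G$ has a fixed strict sign. By Lemma~\ref{lem:indep}, the sum $y_0+\dots+y_r$ determines the points $y_l\in f(\R^m)$ up to order. The image of $G\,\nu^{\otimes(r+1)}$ under the sum map thus gives the image of $S$ the mass $\int_SG\,d\nu^{\otimes(r+1)}\neq0$.

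By \eqref{eq:andreief}, $\Delta$ is the Laplace transform of a non-zero signed measure with bounded support, so it is not identically zero. By continuity and analyticity, it is non-zero on a dense open subset of $K_n$ for all large $n$. There the moments, and hence $\eta_x$, have rank at least $r$. But $\eta_x\in\eta_0+E$ on $K$, so $r\leq\dim E$. This proves the rank statement and shows that $P\F=E$.

\emph{Structure.} We now know that $P$ acts on $\F$ as the orthogonal projection onto $E$ in $L^2(\gamma)$. If $\psi$ is linear, then Jensen's inequality gives $\E_\gamma e^{tP\psi}<\infty$ for all real $t$. So the polynomial $P\psi$ has no quadratic part. Thus $P$ preserves the linear functions and, being self-adjoint, also their orthogonal complement in $\F$. It follows that $E=V\oplus\{h_A:A\in J\}$ for some $V$ and $J$. This settles the fixed variance case.

In the isotropic case, suppose that $J=0$. Then $Ph_I=h_\Pi$, where $\Pi$ is the projector onto $V$. Since $Ph_I\in E$, we get $V=0$ and $E=0$.

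For full covariance, $h_A$ is a function of $f$ when $A\in\Sym(V)$, so $\Sym(V)\subset J$. For $v\in V$ and $v'\perp V$ we have $P(\ip vz\ip{v'}z)=\ip vz\,P\ip{v'}z=0$. Hence $J=\Sym(V)\oplus J'$ with $J'\subset\Sym(V^\perp)$. If $A\in J$ and $A'\perp J$, then
\[
 8\tr(A'A^2)=\E_\gamma[h_{A'}h_A^2]=\E_\gamma[(Ph_{A'})\,h_A^2]=0 .
\]
So $A^2\in J$, and $E$ is admissible.

\emph{Values.} By \eqref{eq:P} and \eqref{eq:sleep}, every $\psi\in\F$ orthogonal to $E$ has mean zero under $q(\cdot\cond x)$. This gives $g(x)\in V$, and $\eta_x\in E$ follows for the first two families. For the third it also gives $\Sigma+gg^T-I\in J$, whence $\Sigma-I\in J$. The space $J$ contains all positive powers of its elements, so $I-\Sigma^{-1}\in J$. Since $\Sigma$ preserves $V$, we obtain $\eta_x=\ip{\Sigma^{-1}g}{z}+\frac12h_{I-\Sigma^{-1}}\in E$.
\end{proof}

\subsection{Transversality}
Assume that $d=\dim E>0$, and let $\psi=(\psi_1,\dots,\psi_d)$ now denote a basis of $E$. We move each data point $x\in K$ to $X(x)$, where $X\in C(K,\ell^2)$, and give it the code $\zeta_x$, where $\zeta\in C(K,E\cap\F^\circ)$. Define $q$ and $w$ from $\zeta$ as before. Put $f(z)=\int X(x)w(x,z)\,\pi(dx)$, and define $p(z\cond x)$ by \eqref{eq:post} with $X(x)$ in place of $x$. Let
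\[
 F(\zeta,X)(x)=\E_{q(\cdot\cond x)}\psi-\E_{p(\cdot\cond x)}\psi,\qquad F(\zeta,X)\in C(K,\R^d).
\]
If $\eta'$ is an equilibrium for the image measure $X_*\pi$ and has values in $E$, then $F(\eta'\circ X,X)=0$.

The $j$-th derivatives of $f(z)$ with respect to $(\zeta,X)$ are sums of joint cumulants under the probability measure $w(\cdot,z)\pi$. They are bounded, locally uniformly, by a constant times $(1+|z|^2)^j$. As $p(z\cond x)/\gamma(z)$ is bounded, $F$ is a smooth map between open subsets of Banach spaces.

\begin{lemma}\label{lem:trans}
At $(\eta|_K,\mathrm{id})$, the derivative $D_\zeta F$ is Fredholm of index zero and the full derivative $DF$ is surjective.
\end{lemma}
\begin{proof}
Put $c_x(z)=\psi(z)-\E_{q(\cdot\cond x)}\psi$. This is centred under both $q(\cdot\cond x)$ and $p(\cdot\cond x)$. Let $C(x)\succ0$ be its covariance under $q(\cdot\cond x)$. For variations $\dot\zeta_x=\ip{a(x)}{\psi}$ and $\dot X=Y$,
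\begin{align*}
 \dot f(z)&=\int\bigl[Y(x)+\ip{a(x)}{c_x(z)}\,(x-f(z))\bigr]\,w(x,z)\,\pi(dx),\\
 \dot F(x)&=C(x)a(x)-\sigma^{-2}\int c_x(z)\bigl[\ip{Y(x)}{f(z)}+\ip{x-f(z)}{\dot f(z)}\bigr]\,p(z\cond x)\,dz .
\end{align*}
For $Y=0$, the first term of $\dot F$ is an invertible operator, and the second is compact by the Arzel\`a--Ascoli theorem. So $D_\zeta F$ is Fredholm of index zero, and the range of $DF$ is closed. Let $\Lambda$ be an $\R^d$-valued measure on $K$ that annihilates this range. We must show that $\Lambda=0$.

\emph{The adjoint equations.} Balls of a fixed radius centred in $K$ have $\pi$-mass bounded below, and $\eta$ is Lipschitz. Hence $w(x,z)\leq\mathrm{const}\cdot e^{|z|^2/4}$ on $K$. The function
\[
 u(z)=\sigma^{-2}\int p(z\cond x)\,(x-f(z))\,\ip{c_x(z)}{\Lambda(dx)}
\]
satisfies $|u(z)|\leq\mathrm{const}\cdot(1+|z|^2)\gamma(z)$. All integrals over $z$ below therefore converge absolutely and are continuous on $K$.

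Varying $a$ gives
\[
 C(x)\,\Lambda(dx)=\Bigl(\int c_x(z)\,\ip{u(z)}{x-f(z)}\,w(x,z)\,dz\Bigr)\pi(dx).
\]
So $\Lambda=\lambda\pi$ with a continuous $\lambda$. Put $\ell_x(z)=\ip{\lambda(x)}{c_x(z)}$. Varying $Y$ gives
\begin{equation}\label{eq:adj}
 \sigma^{-2}\int f(z)\,\ell_x(z)\,p(z\cond x)\,dz=-\int u(z)\,w(x,z)\,dz\qquad\text{for all }x\in K .
\end{equation}
The right-hand side depends on $x$ only through the code $\eta_x$, whereas the left-hand side involves the true posterior. We exploit this mismatch.

\emph{Points with equal codes.} Let $x,\tilde x\in K$ with $\eta_x=\eta_{\tilde x}$, and put $H=\ell_x\,p(\cdot\cond x)-\ell_{\tilde x}\,p(\cdot\cond\tilde x)$. By \eqref{eq:adj}, $\int Hf\,dz=0$. Applying \eqref{eq:rich} to $\varphi(x')=\int H(z)w(x',z)\,dz$ gives
\[
 \int H(z)\,\frac{\gamma_\tau(z)}{q(z)}\,e^{\eta_{x'}(z)}\,dz=0\qquad\text{for all }x'\in K .
\]
By Lemma~\ref{lem:struct}, the codes $\eta_{x'}$ cover a non-empty open subset of $E$. Both $H/\gamma$ and $\gamma_\tau/q$ are functions of $\psi(z)$. Uniqueness of the Laplace transform therefore gives $H=0$, that is,
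\begin{equation}\label{eq:ratio}
 \ell_{\tilde x}(z)=c\,\ell_x(z)\,\exp\bigl[\ip{x-\tilde x}{f(z)}/\sigma^2\bigr]\qquad\text{for some }c>0 .
\end{equation}

Suppose that $\lambda(x)\neq0$. Then $\ell_x$ is a non-zero polynomial of degree at most two with mean zero under $q(\cdot\cond x)$, so it takes both signs. On a line through two points where its signs are opposite, all its roots are real and simple. By \eqref{eq:ratio}, $\ell_{\tilde x}/\ell_x$ is a bounded polynomial on this line, hence constant. The two points were arbitrary, so the ratio is constant wherever it is defined. We have shown that
\begin{equation}\label{eq:const}
 \lambda(x)\neq0,\quad\eta_x=\eta_{\tilde x}\quad\Longrightarrow\quad\ip{x-\tilde x}{f(\cdot)}\text{ is constant.}
\end{equation}

\emph{Conclusion.} Since $E\neq0$, the continuous map $f$ is not constant. By Lemma~\ref{lem:indep} it takes infinitely many linearly independent values. For large $n$, the space $\{v\in\R^n:\ip v{f(\cdot)}\text{ is constant}\}$ thus has codimension greater than $d$. At an interior point $x$ of $K_n$ where $\eta$ has rank $d$, the level set of $\eta$ is locally a manifold of codimension $d$. It cannot lie in a translate of that space, so \eqref{eq:const} forces $\lambda(x)=0$. Such points are dense in $K$ by Lemma~\ref{lem:struct}. Hence $\lambda=0$.
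\end{proof}

\subsection{Proofs of the Main Statements}
The last step is the usual parametric transversality argument for Fredholm maps \citep[cf.][]{smale}, applied to one admissible space at a time.

\MainThm*
\begin{proof}
Let $Z_d$ be the set of $\pi\in\D$ that have an equilibrium with $s_2\geq\delta$ and with values in an admissible space of dimension at most $d$. These spaces form a compact family, so $Z_d$ is closed by Lemma~\ref{lem:compact}. We have $Z_0=\emptyset$ and $O_\delta=\D\setminus Z_{\dim\F}$. We show by induction that $Z_d$ has empty interior.

Let $U\subset\D$ be open and non-empty. By the induction hypothesis and Lemma~\ref{lem:rich}, the open set $U\setminus Z_{d-1}$ contains a rich $\pi$, with support $K$. Choose one representative $E$ from each of the finitely many orbits of $d$-dimensional admissible spaces. Let $\mathcal Z_E\subset C(K,E)$ consist of the restrictions of the equilibria for $\pi$ with $s_2\geq\delta$ and values in $E$. This set is compact by Lemma~\ref{lem:compact}.

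For such an equilibrium, the space in Lemma~\ref{lem:struct} is admissible, lies in $E$ and contains all its values. Since $\pi\notin Z_{d-1}$, that space equals $E$. So Lemma~\ref{lem:trans} applies, with the same map $F=F_E$, at every point of $\mathcal Z_E$.

At each such point, finitely many directions $Y$ cover the cokernel of $D_\zeta F_E$. Surjectivity is an open condition, and so is being Fredholm of index zero. By compactness there are $Y_1,\dots,Y_r\in C(K,\ell^2)$ such that, with $X_t=\mathrm{id}+\sum_it_iY_i$, each map $(\zeta,t)\mapsto F_E(\zeta,X_t)$ is a Fredholm submersion of index $r$ on a neighbourhood of $\mathcal Z_E\times\{0\}$. Its zero set there is a separable manifold of dimension $r$. By Sard's theorem, almost every $t\in\R^r$ is a regular value of the projections of all these manifolds to $\R^r$. For such $t$, the zeros of $F_E(\cdot,X_t)$ in the neighbourhoods are isolated.

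Take a small regular $t$ and put $\pi_t=(X_t)_*\pi$, so that $\pi_t\in U\setminus Z_{d-1}$. Suppose that $\pi_t\in Z_d$. Orthogonal maps of the latent space send equilibria to equilibria. So $\pi_t$ has an equilibrium $\eta$ with $s_2\geq\delta$ and values in one of the representatives $E$. Then $\zeta=\eta\circ X_t$ is a zero of $F_E(\cdot,X_t)$. If $t$ is small enough, Lemma~\ref{lem:compact} shows that $(\zeta,t)$ lies in the chosen neighbourhood. Hence $\zeta$ is an isolated zero.

On the other hand, the encoder means lie in the linear part $V$ of $E$, and they span at least two dimensions because $s_2>0$. The $SO(V)$-orbit of $\zeta$ is then a connected set of zeros with more than one point. This contradiction shows that $\pi_t\in U\setminus Z_d$ and completes the induction.

Finally, $\bigcap_jO_{1/j}$ is dense by Baire's theorem, and on it every equilibrium has $s_2=0$.
\end{proof}

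\begin{remark}\label{rem:tune}
Let $(\sigma,\tau)$ range over a compact set, treat them as two further unknowns, and replace $s_2$ by $s_3$. Lemma~\ref{lem:compact} holds uniformly on that set. For regular $t$ the zeros now form a manifold of dimension at most two, while the $SO(V)$-orbit has dimension at least three. Exhausting the parameter range by compact sets shows that, for generic $\pi$, no choice of $\sigma$ and $\tau$ admits an equilibrium with three active dimensions.
\end{remark}

\ApproxProp*
\begin{proof}
Otherwise there are pairs $(f_j,\eta^j)$ with $s_2\geq\delta$ for which both regrets tend to zero. Along a subsequence, $\eta^j\to\eta$ uniformly on the unit ball of $\R^n$. The best responses $f_j^*$ to $\eta^j$ converge pointwise to the best response $f$ to $\eta$.

The decoder regret is $\frac1{2\sigma^2}\int|f_j-f_j^*|^2q_j(z)\,dz$, and the $q_j$ are uniformly bounded below on compact sets. So $f_j\to f$ almost everywhere along a further subsequence. By dominated convergence, the model densities $p_j(x)$ converge pointwise to a positive limit, and the best responses $q_j^*(\cdot\cond x)$ to $f_j$ converge to the best response $q^*(\cdot\cond x)$ to $f$.

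The encoder regret is $\int p_j(x)\,D_{\rm KL}\bigl(q_j^*(\cdot\cond x)\,\|\,q_j(\cdot\cond x)\bigr)dx$. By Fatou's lemma and continuity, $q^*$ agrees with the encoder $\eta$ on the ball. So $\eta$ defines an equilibrium with $s_2\geq\delta$, contrary to $\pi\in O_\delta$.
\end{proof}

\section{ROTATING CODES}\label{app:rot}
\RotThm*
\begin{proof}
We construct one data set with these properties and check that they persist. The data and $\sigma$ can be rescaled together, so we may ignore the unit ball. We identify $\R^2$ with $\C$ where convenient.

\paragraph{The Data}
We need a finite set, invariant under rotation by $120^\circ$ and with covariance $I$, such that its cumulant function $\Psi(t)=\log\E e^{\ip tx}$ and its moments satisfy
\begin{gather}
 k:=\E|x|^4-8<0,\qquad \chi:=\im\bigl(\overline{\E x^3}\;\E[x^3|x|^2]\bigr)\neq0,\\
 \ip{t}{\nabla\Psi(t)-\nabla\Psi(-t)}<2|t|^2\qquad\text{for }t\neq0.\label{eq:sub}
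\end{gather}
The uniform distribution on the circle of radius $\sqrt2$ has $k=-4$. It satisfies \eqref{eq:sub} by the Bessel inequality $I_1(y)<\frac y2I_0(y)$, $y>0$. Condition \eqref{eq:sub} persists for nearby, uniformly bounded distributions with the stated symmetry and covariance. Indeed, its left-hand side is $2|t|^2+\frac k8|t|^4+O(|t|^6)$ near zero and $O(|t|)$ at infinity, uniformly in the distribution.

Take a regular $3j$-gon on this circle, with $j$ large. Add two centred equilateral triangles with vertices at $r_1e^{i\theta_1}$ and $r_2e^{i\theta_2}$, and normalise the covariance. Then $\chi$ is a positive multiple of $(r_2^2-r_1^2)\sin3(\theta_2-\theta_1)$, which we choose non-zero.

Finally, scale the data by $\sqrt{1+\mu}$ for a small $\mu>0$. From now on $\Psi$ refers to the scaled data.

\paragraph{A Limiting Map}
Put $\tau^2=\varepsilon$, $\sigma^2=1/\varepsilon$ and $g=\varepsilon a$. Only the values of $a$ on the data matter. Write $\E(\cdot\cond z)$ for the average over the data with weights proportional to $\exp[\ip{a(x)}z-\frac\varepsilon2|a(x)|^2]$, so that $f(z)=\E(x\cond z)$. With $L_x(z)=\ip x{f(z)}-\frac12|f(z)|^2$, the map $T$ becomes
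\begin{equation}\label{eq:Teps}
 T_\varepsilon a(x)=\frac{\E_\gamma[ze^{\varepsilon L_x}]}{\varepsilon\,\E_\gamma[e^{\varepsilon L_x}]}
 =\E_\gamma[zL_x]+\varepsilon Q(x)+O(\varepsilon^2),\qquad
 Q(x)=\tfrac12\E_\gamma\bigl[z(L_x-\E_\gamma L_x)^2\bigr].
\end{equation}
It is smooth in $a$, the data and $\varepsilon$, including at $\varepsilon=0$, and it is bounded uniformly in $a$ and $\varepsilon\leq1$. For small $\varepsilon$, all equilibria are therefore close to fixed points of $T_0$.

The values of $T_0$ are affine maps $a(x)=Wx+b$. On these, $T_0$ does not depend on $b$, and $f(z)=\nabla\Psi(W^Tz)$. Integration by parts shows that it acts by
\begin{equation}\label{eq:W}
 W\mapsto WS(\Gamma),\qquad\Gamma=W^TW,\qquad S(\Gamma)=\E_{t\sim\mathcal N(0,\Gamma)}\nabla^2\Psi(t).
\end{equation}
At a fixed point, the derivatives of $T_0$ and of \eqref{eq:W} have the same non-zero eigenvalues.

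\paragraph{Fixed Points}
A fixed point of \eqref{eq:W} satisfies $\E|t|^2=\E\ip t{\nabla\Psi(t)}$ for $t\sim\mathcal N(0,\Gamma)$. For $\mu=0$ this forces $W=0$ by \eqref{eq:sub}. By compactness, all fixed points are small when $\mu$ is small. The fourth cumulant tensor is isotropic by symmetry, so
\[
 S(\Gamma)=(1+\mu)I+\tfrac k{16}\bigl((\tr\Gamma)I+2\Gamma\bigr)+O(|\Gamma|^2+\mu|\Gamma|).
\]
The expansion may be differentiated in $\Gamma$. There are three cases.
\begin{itemize}
\item[--] If $W=0$, then $S=(1+\mu)I$.
\item[--] If $W$ has rank one, then $S$ has the eigenvalue $1$ on the range of $\Gamma$. Hence $\tr\Gamma=\frac{16\mu}{3|k|}+O(\mu^2)$, and the other eigenvalue of $S$ is $1+\frac23\mu+O(\mu^2)$.
\item[--] If $W$ has rank two, then $S(\Gamma)=I$. The map $S$ is injective near zero and sends scalar matrices to scalar matrices. So there is exactly one small solution, $\Gamma=\rho^2I$ with $\rho^2=4\mu/|k|+O(\mu^2)$. There the derivative of $\Gamma\mapsto S\Gamma S$ has the eigenvalues $1-2\mu$, $1-\mu$, $1-\mu$, up to $O(\mu^2)$.
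\end{itemize}

In the first two cases, a perturbation $\dot W$ with range orthogonal to that of $W$ is mapped to $\dot WS$. So $DT_0$ has an eigenvalue greater than one. Also, the fixed vectors of the operator \eqref{eq:M} are, for $\varepsilon=0$, the functions $\ip vx+c$ with $Sv=v$ and $c$ determined by $v$. They form a space of dimension at most one. Instability and this dimension bound both persist under small changes of $a$, $\varepsilon$ and the data. The coordinates of an equilibrium are fixed vectors of \eqref{eq:M}. So all nearby equilibria are unstable and have at most one active dimension.

In the third case, the fixed points are the rotations of $a(x)=\rho x$ and their mirror images. The group $SO(2)$ acts freely near them, and the map induced on the quotient has a linearly stable fixed point. This point persists, is locally unique, and depends smoothly on $\varepsilon$ and the data. We obtain an attracting circle on which $T_\varepsilon a=R_\omega a$, where $R_\omega$ is the rotation by a small angle $\omega$.

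It remains to show that $\omega\neq0$. This gives (b) and excludes equilibria near the circle and its mirror image, which gives (a). Both conclusions then hold for all nearby data sets by continuity.

\paragraph{The Angle}
For functions $e,e'$ on the data put $[e,e']=\E_\gamma\Cov(e,e'\cond z)$. Integration by parts gives $[a_i,e]=\E_\gamma[z_i\,\E(e\cond z)]$. In particular,
\[
 \bigl[a_i,\E_\gamma[z_jL_x]\bigr]=\ip{\E_\gamma[z_if]}{\E_\gamma[z_jf]}
\]
is symmetric in $i$ and $j$. Computing $[a_1,(T_\varepsilon a)_2]-[a_2,(T_\varepsilon a)_1]$ from $T_\varepsilon a=R_\omega a$ and from \eqref{eq:Teps}, we get
\[
 \bigl([a_1,a_1]+[a_2,a_2]\bigr)\sin\omega=\varepsilon\bigl([a_1,Q_2]-[a_2,Q_1]\bigr)+O(\varepsilon^2).
\]
Hence
\begin{equation}\label{eq:omega}
 \omega=\frac{\varepsilon\,\Theta}{2\rho^2}+O(\varepsilon^2),\qquad \Theta=\im\E_\gamma\bigl[\bar z\,\E(Q\cond z)\bigr],
\end{equation}
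where $\Theta$ is evaluated at $\varepsilon=0$ and $a(x)=\rho x$.

Below, $\E$ without conditioning refers to $z\sim\gamma$. Put $u=\rho z/2$ and $v=\E|u|^2=\rho^2/2$, and note that $\mu=O(v)$. Since $\ip{\rho z}{x}=\bar ux+u\bar x$, we may regard $\Psi$ as a function of $u$ and $\bar u$. Then $f=\Psi_{\bar u}$ and $\E(x^2\cond z)=f^2+f_{\bar u}$. The threefold symmetry leaves only two terms in $Q$:
\[
 Q(x)=\tfrac18\,\bar x^2\,\E[zf^2]-\tfrac14\,x\,\E\bigl[z\bar f\,(|f|^2-\E|f|^2)\bigr].
\]
We use $\E[zG]=\rho\,\E[G_{\bar u}]$ for smooth $G$ with bounded derivatives, and the fixed point equation $\E[\bar zf]=2\rho$. This gives
\begin{equation}\label{eq:Theta}
 \Theta=\tfrac v2\,\im\bigl(\E[ff_{\bar u}]\;\overline{\E f_{\bar u\bar u}}\bigr)-\E\bigl[\im(u\bar f)\,|f|^2\bigr].
\end{equation}

The symmetry also restricts the Taylor series of $\Psi$ to
\[
 \Psi=c|u|^2+\tfrac16(\alpha\bar u^3+\bar\alpha u^3)+\tfrac{k'}4|u|^4+\tfrac1{24}(\beta\bar u^4u+\bar\beta u^4\bar u)+O(|u|^6).
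\]
Up to $O(\mu)$, we have $c=2$ and $k'=k$, while $\alpha$ and $\beta+8\alpha$ are the data averages of $x^3$ and $x^3|x|^2$. So $\im(\bar\alpha\beta)=\chi+O(v)$.

For the first term of \eqref{eq:Theta}, put $\kappa_{jl}=\E[\partial_{\bar u}^j\partial_u^l\Psi]$. It vanishes unless $j\equiv l\pmod3$, and it is real for $j=l$. The Hermite expansion gives
\[
 \E[ff_{\bar u}]=\sum_{j,l\geq0}\frac{v^{j+l}}{j!\,l!}\,\kappa_{1+j,l}\,\kappa_{2+l,j}
 =v\kappa_{11}\kappa_{30}+\tfrac{v^2}2\kappa_{22}\kappa_{30}+\tfrac{v^3}2\kappa_{22}\kappa_{41}+O(v^4).
\]
Since $\E f_{\bar u\bar u}=\kappa_{30}$, the first term of \eqref{eq:Theta} equals $\frac14k\chi v^4+O(v^5)$.

For the second term, differentiating the Taylor series gives
\begin{align*}
 \im(u\bar f)&=\tfrac12\im(\bar\alpha u^3)+\tfrac18|u|^2\im(\bar\beta u^3)+O(|u|^6),\\
 |f|^2&=(\text{radial terms})+\bigl(c+\tfrac{k'}2|u|^2\bigr)\re(\bar\alpha u^3)+\tfrac{5c}{12}|u|^2\re(\bar\beta u^3)+O(|u|^6).
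\end{align*}
The function $\im(u\bar f)$ is a multiple of the angular derivative of $\Psi$, so the radial terms contribute nothing. Terms of odd total degree have mean zero. With $\E|u|^8=24v^4$ we find
\[
 \E\bigl[\im(u\bar f)\,|f|^2\bigr]=12\,c\,\bigl(\tfrac5{24}-\tfrac18\bigr)\chi v^4+O(v^5)=2\chi v^4+O(v^5).
\]

Altogether $\Theta=\frac14(k-8)\chi v^4+O(v^5)$, and \eqref{eq:omega} becomes
\[
 \omega=\varepsilon\Bigl(\frac{k-8}{16}\,\chi\,v^3+O(v^4)\Bigr)+O(\varepsilon^2).
\]
Since $k<0$ and $\chi\neq0$, the angle is non-zero if we first fix a small $\mu$ and then a small $\varepsilon$.
\end{proof}

\end{document}
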